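# The Sufficient Descent Polak-Ribière-Polyak Method Converges Strongly under Its Original Line Search When the Third Derivative Is Lipschitz

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhou and Li proved that their sufficient descent Polak-Ribière-Polyak (SDPRP) method satisfies $\liminf\|\nabla f(x_k)\|=0$ under an Armijo-type line search. Later work obtained strong convergence, $\lim\|\nabla f(x_k)\|=0$, by changing the line search. We prove that no change is needed if the level set is bounded and the third derivative of $f$ is Lipschitz continuous. The theorem holds in every dimension and for backtracking from any initial stepsizes bounded away from zero, including the original choice $1$. For this class of line searches the smoothness assumption is sharp. Given any modulus of continuity weaker than Lipschitz, we construct a coercive function on $R^8$ whose third derivative has that modulus, and initial stepsizes for which the method has a nonstationary cluster point. These initial stepsizes are bounded away from zero but not bounded above.

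## 1. Introduction

We study the problem
$$\min f(x),\qquad x\in R^n,\tag{1}$$
where $f$ is smooth and possibly nonconvex. Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. The Polak-Ribière-Polyak (PRP) method [1, 2] is effective in practice, but it can fail to converge [3]. Zhang, Zhou and Li [4] added a third term to its direction and obtained the SDPRP iteration $x_{k+1}=x_k+\alpha_kd_k$, where
$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\frac{(g_{k+1}^\top y_k)d_k-(g_{k+1}^\top d_k)y_k}{\|g_k\|^2}.\tag{2}$$
These directions always satisfy $g_k^\top d_k=-\|g_k\|^2$. In [4] the stepsize is reduced until
$$f(x_k+\alpha d_k)\le f(x_k)-\mu\alpha^2\|d_k\|^2.\tag{3}$$
For a Lipschitz gradient and a bounded level set, this gives $\liminf\|g_k\|=0$.

That conclusion still allows nonstationary cluster points. One would like strong convergence:
$$\lim_{k\to\infty}\|g_k\|=0.\tag{4}$$
The results of this kind known to us use other line searches. Grippo and Lucidi [5] and Shi and Shen [6] designed such searches for the classical PRP method. For the SDPRP method, Sun and Liu [7] proposed two. The first limits the stepsize through an estimate of the Lipschitz constant. The second replaces $\|d_k\|^2$ in (3) by $\|d_k\|^4$. Its analysis follows Zhou and Zhou [8], and it performed worse than (3) in the experiments of [7]. Li and Zhou [9] improved the convergence theory under a search based on the standard Armijo inequality. These papers do not decide whether the method of [4] itself satisfies (4).

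We prove that it does when the level set is bounded and $\nabla^3f$ is Lipschitz (Theorem 6). This covers every $C^4$ function with a bounded level set. The proof does not try to bound $\|d_k\|$. It shows that when $\|d_k\|$ is large, a substantial fall of $\|g_k\|$ reverses the search direction and lowers the curvature along it. The rejected trial steps restrict this change of curvature, so the falls of $\|g_k\|$ are summable.

Theorem 6 allows any initial stepsizes bounded away from zero. In that generality, Lipschitz continuity of $\nabla^3f$ cannot be replaced by any weaker modulus when $n\ge8$ (Theorem 14). In particular, Hölder continuity of $\nabla^3 f$ with every exponent below $1$ is not enough. The example uses unbounded initial stepsizes, so we do not claim sharpness for the constant choice $1$.

Section 2 states the algorithm and its basic properties. Section 3 proves strong convergence, Section 4 proves sharpness, and Section 5 concludes.

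## 2. SDPRP Method with the Original Line Search

**Assumption 1.**

(H1) $f$ is continuous and $L_0=\{x: f(x)\le f(x_0)\}$ is bounded.

(H2) In a neighborhood of $L_0$, $f$ is three times differentiable and $\nabla^3f$ is Lipschitz continuous.

**Algorithm 2.**

*Step 0.* Choose $x_0$, $\mu>0$, $\rho\in(0,1)$ and $\delta>0$. Set $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise compute $d_k$ by (2).

*Step 2.* Choose an initial stepsize $\delta_k\ge\delta$. Let $\alpha_k$ be the largest $\alpha\in\{\delta_k,\rho\delta_k,\rho^2\delta_k,\dots\}$ satisfying (3).

*Step 3.* Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$, and return to Step 1.

The method of [4] has $\delta_k=1$. Step 2 terminates because $g_k^\top d_k<0$. We assume from now on that $g_k\ne0$ for all $k$, and put
$$s_k=x_{k+1}-x_k,\quad \sigma_k=\|s_k\|,\quad u_k=\frac{d_k}{\|d_k\|},\quad c_k=-g_k^\top u_k=\frac{\|g_k\|^2}{\|d_k\|}.$$
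Then $0<c_k\le\|g_k\|\le\|d_k\|$, and (2) becomes
$$d_{k+1}=-g_{k+1}+c_k^{-1}\big[(g_{k+1}^\top y_k)u_k-(g_{k+1}^\top u_k)y_k\big].\tag{5}$$
In particular, $d_{k+1}=-g_{k+1}$ whenever $y_k$ is a multiple of $d_k$.

Below, $C$ denotes positive constants independent of $k$. The next lemma is essentially the analysis of [4].

**Lemma 3.** *Suppose that (H1) holds and $\nabla f$ is Lipschitz near $L_0$. Then $\sum\sigma_k^2<\infty$ and $\liminf\|g_k\|=0$. Moreover, for large $k$,*
$$c_k\le C\sigma_k,\qquad \|g_{k+1}\|\,c_k\le C\sigma_kc_{k+1}.\tag{6}$$

*Proof.* Summing (3) gives $\sum\sigma_k^2<\infty$. Let $L$ be the Lipschitz constant and let $k$ be large. If $\alpha_k=\delta_k$, then $\sigma_k\ge\delta c_k$. Otherwise $\alpha_k/\rho$ was rejected, which gives $c_k<(L/2+\mu)\sigma_k/\rho$. By (5),
$$\frac{\|g_{k+1}\|}{c_{k+1}}=\frac{\|d_{k+1}\|}{\|g_{k+1}\|}\le\frac{c_k+2L\sigma_k}{c_k}\le\frac{C\sigma_k}{c_k}.$$
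This proves (6). If $\|g_k\|$ were bounded away from zero, (6) would give both $c_k\to0$ and $c_{k+1}\ge2c_k>0$ for large $k$, which is impossible. □

## 3. Strongly Global Convergence

Let Assumption 1 hold and fix $\epsilon>0$. In the next two lemmas, $k$ is large and
$$\|g_j\|\ge\epsilon\quad(k\le j\le k+3),\qquad \Delta=\max_{k\le j\le k+3}\sigma_j.\tag{7}$$
Constants may depend on $\epsilon$. Since $\Delta\to0$, all points used lie in a fixed compact neighborhood of $L_0$ on which (H2) holds. Define
$$T(x)=\nabla^2f(x)+2\mu I,\qquad R_j=u_j^\top T(x_j)u_j,\qquad Q_j=\nabla^3f(x_j)[u_j,u_j,u_j].$$

**Lemma 4.** *Under (7), for $j=k$ and $j=k+1$,*
$$c_j\le C\sigma_j\Delta^2,\qquad Q_j\ge-C\Delta,\qquad |R_j|\le C(\Delta|Q_j|+\Delta^2).$$

*Proof.* By (6), $c_{k+3}\le C\Delta$ and $c_j\le C\sigma_jc_{j+1}$ for $k\le j\le k+2$. This gives the first bound.

By (H2),
$$f(x_j+tu_j)-f(x_j)+\mu t^2=-c_jt+\tfrac12R_jt^2+\tfrac16Q_jt^3+O(t^4).$$
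The left side is nonpositive at $t=\sigma_j$. The first trial step has length at least $\delta\epsilon$, and $\Delta$ is small. Hence some rejected trial step has length $t_j\in[\Delta/\rho,\Delta/\rho^2)$, and the left side is positive at $t=t_j$. Therefore
$$3R_j+Q_j\sigma_j\le C\Delta^2,\qquad 3R_j+Q_jt_j\ge-C\Delta^2.$$
These inequalities give the bound on $R_j$. Subtracting them and using $t_j-\sigma_j\ge(1/\rho-1)\Delta$ gives the bound on $Q_j$. □

**Lemma 5.** *Under (7), $\|g_k\|^2-\|g_{k+1}\|^2\le C\Delta^2$.*

*Proof.* Let $M$ bound $\|\nabla f\|$ and $\|T\|$. Write $u=u_k$, $\sigma=\sigma_k$, and
$$w=\frac{y_k}{\sigma}+2\mu u=\int_0^1T(x_k+ts_k)u\,dt,\qquad a=g_{k+1}^\top w,\qquad b=g_{k+1}^\top u.$$
Lemma 4 gives $u^\top w=R_k+O(\sigma)=O(\Delta)$. Hence
$$b=-c_k+\sigma(u^\top w-2\mu)\in[-3\mu\sigma,-\mu\sigma],$$
and
$$\|g_k\|^2-\|g_{k+1}\|^2=-2g_{k+1}^\top y_k+\|y_k\|^2\le-2\sigma a+C\Delta^2.\tag{8}$$
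The lemma follows if $a\ge-6\mu M\Delta$. Suppose that $a<-6\mu M\Delta$, and put
$$\tau=b/a\in\big(0,\tfrac1{2M}\big],\qquad v=u-\tau w.$$
Then $\frac12\le\|v\|\le\frac32$. By (5), $d_{k+1}+g_{k+1}=(\sigma a/c_k)v$, which is a negative multiple of $v$. Also $\|g_{k+1}\|/\|d_{k+1}\|=c_{k+1}/\|g_{k+1}\|=O(\Delta^2)$. Thus
$$u_{k+1}=-v/\|v\|+O(\Delta^2).\tag{9}$$

A cubic form is odd, so (9) implies $|Q_k+Q_{k+1}|\le C(\tau\|w\|+\Delta)$. Both terms are at least $-C\Delta$. It follows from Lemma 4 that, for $j=k,k+1$,
$$|Q_j|\le C(\tau\|w\|+\Delta),\qquad |R_j|\le CE,\qquad\text{where }E=\Delta\tau\|w\|+\Delta^2.$$

Let $T'=T(x_{k+1})$. Then
$$u^\top T'u=R_k+\sigma Q_k+O(\sigma^2)=O(E),\qquad v^\top T'v=\|v\|^2R_{k+1}+O(\Delta^2)=O(E).$$
On the other hand, $T'u=w+O(\Delta)$ and $\tau\|T'\|\le\frac12$, so
$$v^\top T'v-u^\top T'u=-2\tau w^\top T'u+\tau^2w^\top T'w\le-\tfrac32\tau\|w\|^2+CE.$$
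Consequently $\tau\|w\|^2\le C(\Delta\tau\|w\|+\Delta^2)$. Since $\tau$ is bounded, Young's inequality gives $\tau\|w\|^2\le C\Delta^2$. Finally,
$$\mu\sigma|a|\le|b|\,|a|=\tau a^2\le M^2\tau\|w\|^2\le C\Delta^2,$$
and (8) completes the proof. □

**Theorem 6.** *Under Assumption 1, Algorithm 2 satisfies $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* Suppose that $\|g_i\|>2\epsilon$ for infinitely many $i$. Take such an $i$ large. By Lemma 3, there is a first $l>i$ with $\|g_l\|<\epsilon$. Since $y_k\to0$, we have $l\ge i+4$ and $\|g_{l-3}\|<3\epsilon/2$. Lemma 5 applies for $i\le k\le l-4$, and summation gives
$$\tfrac74\epsilon^2<\|g_i\|^2-\|g_{l-3}\|^2\le C\sum_{k\ge i}\sigma_k^2.$$
The right side tends to zero as $i\to\infty$, a contradiction. □

**Corollary 7.** *Under Assumption 1, the cluster points of $\{x_k\}$ form a connected set of stationary points. If the stationary points in $L_0$ are isolated, then $\{x_k\}$ converges.*

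*Proof.* A bounded sequence whose steps tend to zero has a connected cluster set. Now apply Theorem 6. □

## 4. Sharpness of the Smoothness Assumption

As in the counterexamples of Powell [3] and Dai [10], we prescribe iterates and fit a function to them. Here the iterates will climb from a region of small gradient to one of large gradient and back, infinitely often. Each excursion lowers $f$ very little.

Until Theorem 14 we take $\mu=\frac12$ and $\delta=\frac14$. Fix a nondecreasing $\omega:(0,\infty)\to(0,\infty)$ with $\omega(t)/t\to\infty$ as $t\downarrow0$, and put
$$\|\varphi\|_\omega=\|\varphi\|_{C^3}+\sup_{x\ne x'}\frac{\|\nabla^3\varphi(x)-\nabla^3\varphi(x')\|}{\omega(\|x-x'\|)}.$$
Treating small and large $\|x-x'\|$ separately shows that
$$\|\varphi\|_{C^4}=O(1)\ \text{ and }\ \|\varphi\|_{C^3}\to0\quad\Longrightarrow\quad\|\varphi\|_\omega\to0.\tag{10}$$
All cutoff functions below are smooth, with values in $[0,1]$.

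### 4.1. Chains

Chains describe the method in the limit $\|d_k\|\to\infty$.

**Definition 8.** Let $F$ be smooth. For points $x_0,\dots,x_M$, called *vertices*, define $g_k$, $y_k$ and $s_k\neq0$ as before, using $F$. A step $s_k$ is *free* if $y_k=-s_k$. It is *driven* if $s_{k+1}$ is a positive multiple of $(g_{k+1}^\top y_k)s_k-(g_{k+1}^\top s_k)y_k$. Its *trial points* are $x_k+\rho^{-i}s_k$ for $i\ge1$. The vertices form a *chain* if the following hold.

(C1) $g_0=0$, $g_k\ne0$ for $k\ge1$, and $g_k^\top s_k=0$ for $k<M$.

(C2) Every step is free or driven, and the last step is free.

(C3) $F(x_{k+1})\le F(x_k)-\frac12\|s_k\|^2$ for $k<M$.

(C4) For $1\le k<M$, each trial point $x$ of $s_k$ satisfies $F(x)\ge F(x_k)-\frac12\|x-x_k\|^2$. The inequality is strict if $x$ is a vertex.

**Lemma 9.** *Let $F$ be bounded below and have a chain $x_0,\dots,x_M$. Along a sequence $\kappa\to0$, let $F_\kappa$ be smooth with $\|F_\kappa-F\|_{C^4}\to0$, and let*
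$$\tilde x_0\to x_0,\qquad \tilde d_0\to0,\qquad \tilde d_0/\|\tilde d_0\|\to s_0/\|s_0\|.$$
*Suppose that $\tilde g_0=\nabla F_\kappa(\tilde x_0)$ satisfies $\tilde g_0^\top\tilde d_0=-\|\tilde g_0\|^2<0$.*

*Then, for $\epsilon>0$ and small $\kappa$, there is a smooth $\varphi$ with $\|\varphi\|_{C^4}<\epsilon$, supported within distance $\epsilon$ of $\{x_1,\dots,x_M\}$, with the following property. For suitable $\delta_k\ge\frac14$, Algorithm 2 for $F_\kappa+\varphi$, continued from $(\tilde x_0,\tilde d_0)$, gives $\|\tilde x_k-x_k\|+\|\tilde g_k-g_k\|<\epsilon$ for $k\le M$, and $\tilde d_M=-\tilde g_M$.*

*Proof.* Since $F$ is bounded below, distant trial points satisfy (C4) with a large margin, so only finitely many matter. For $k\ge1$, lower $F$ by $k\eta_0$ near $x_k$. Use bumps whose supports are disjoint and miss $x_0$ and all trial points at which (C4) is an equality. For small $\eta_0>0$, this makes (C3) and (C4) strict without changing any $g_k$. Add the same bumps to $F_\kappa$.

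We have $\tilde c_0\le\|\tilde d_0\|\to0$. Put $\eta=\tilde c_0^{1/(M+1)}$. Define $\tilde s_k=\|s_k\|\tilde u_k$, $\tilde x_{k+1}=\tilde x_k+\tilde s_k$ and $\tilde g_{k+1}=\tilde g_k+\tilde y_k$, where
$$\tilde y_k=\begin{cases}y_k&\text{if $s_k$ is driven},\\ -\tilde s_k+\eta s_{k+1}&\text{if $s_k$ is free and }k<M-1,\\ -\tilde s_k&\text{if }k=M-1.\end{cases}$$
Define $\tilde d_{k+1}$ by (5).

We claim that $\tilde s_k\to s_k$ and $\tilde c_k=O(\eta^{M+1-k})$ for $k<M$. Suppose this holds up to some $k<M-1$. If $s_k$ is driven, the bracket in (5) tends to a positive multiple of $s_{k+1}$. If $s_k$ is free, the bracket divided by $\eta$ tends to $\|s_k\|s_{k+1}$, by (C1). In both cases $\|\tilde d_{k+1}\|\ge\eta/(C\tilde c_k)\to\infty$, and the claim follows for $k+1$. The last step gives $\tilde d_M=-\tilde g_M$.

Thus $\tilde x_k\to x_k$ and $\tilde g_k\to g_k$. Adding affine functions times fixed cutoffs makes the gradient at $\tilde x_k$ equal to $\tilde g_k$ for $k\ge1$. These additions tend to zero in $C^4$, so the strict inequalities persist.

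Put $\alpha_k=\|s_k\|/\|\tilde d_k\|$. Since $\alpha_0\to\infty$, we may take $\delta_0=\alpha_0$. For $k\ge1$, take $\delta_k=\rho^{-i}\alpha_k\ge\frac14$ with an integer $i\ge0$. □

### 4.2. The Base Function

Choose a smooth $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi'>0$ on $(0,\infty)$ and $|\chi''|\le\frac12$. We also require *plateaus*: sequences $\zeta_j\downarrow0$ and $h_j>0$ such that
$$\chi'=\gamma_j\le h_j^4\ \text{ on }[\zeta_j-h_j,\zeta_j+h_j],\qquad h_j^2/\chi(\zeta_j)\to0.\tag{11}$$
To construct $\chi$, take $\chi'=\sum\epsilon_i\theta_i$. Here $\{\theta_i\}$ is a dyadic partition of unity on $(0,\infty)$ with $\theta_i=1$ near $2^{-i}$, and the $\epsilon_i>0$ are sufficiently small. Choose the $\epsilon_i$ with odd $i$ first. This bounds $\chi(4^{-j})$ from below. Then set $\zeta_j=4^{-j}$, and choose $h_j$ and finally $\epsilon_{2j}$.

Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(\zeta+\chi'(\zeta))=\zeta$, so that $\frac23\le\Phi''\le2$. For $z\in R^3$ near $0$, the equations
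$$z_1=\Phi'(q_1)+z_3q_2,\qquad z_2=-q_2+z_3q_1\tag{12}$$
have a smooth, locally unique solution $q(z)$. Set
$$G(z)=q_1z_1+q_2z_2-q_1q_2z_3-\Phi(q_1)+\tfrac12q_2^2.$$
By (12), $\nabla G=(q_1,q_2,-q_1q_2)$.

Write points of $R^8$ as $x=(z,p,r,m)\in R^3\times R\times R\times R^3$. Let $e_1,e_p,e_r$ be the unit vectors of $z_1,p,r$. Define
$$F_0(x)=G(z)-\tfrac12\|x\|^2$$
on a small ball $U$ about $0$, on which $\|\nabla^2F_0\|\le3$ and $F_0+p^4\le1$. Take a cutoff $\theta$ supported in $U$ and equal to $1$ on a smaller ball $U'$ about $0$. Put
$$F_1=\theta\,(F_0+p^4)+(1-\theta)(1+\|x\|^2).$$
Then $F_1\ge F_0+p^4$ on $U$, and $F_1\ge1$ outside $U$.

We call the sets $\{q=\text{const}\}\cap U$ *leaves*. By (12), each is part of a six-dimensional affine subspace. Since $\nabla G$ is constant on a leaf, the level sets of $F_0$ in a leaf are spheres. A step within a leaf and orthogonal to $\nabla F_0$ is free for $F_0$. It gives equality in (C3), and also in (C4) for trial points in $U$.

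On the leaf $q=(\zeta+\chi'(\zeta),0)$ we have $z_1=\zeta$ and $G=\frac12\zeta^2+\chi(\zeta)$. Hence
$$F_0=\chi(\zeta)-\tfrac12\|x-\zeta e_1\|^2,\qquad \nabla F_0=\chi'(\zeta)e_1-(x-\zeta e_1).\tag{13}$$
Fix $\zeta^*>0$ so small that $\zeta^*+\chi'(\zeta^*)<\frac14$ and that the balls $\|x-\zeta e_1\|^2\le2\chi(2\zeta^*)$, for $0\le\zeta\le2\zeta^*$, lie in $U'$. Put $\epsilon_*=\chi'(\zeta^*)/2$.

### 4.3. Moving between Leaves

Driven steps can change $q_1$ in either direction, while lowering $F_0$ by an arbitrarily small fraction of that change. We first treat a limiting model.

**Lemma 10.** *Let $T$ be a symmetric operator on a plane, with eigenvalues $\lambda_-<0<\lambda_+$. Suppose that $\bar g$ is not an eigenvector and that $\bar g^\top T\bar g>0$. Fix $\epsilon>0$ and a sign $\pm$. Then there are vectors $\xi_0,\dots,\xi_N$ and nonzero numbers $\ell_0,\dots,\ell_{N-1}$ such that, with $\pi_k=\bar g^\top\xi_k$ and $a_k=\bar g^\top T\xi_k$, the following hold.*

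*(a) For $k<N$, $a_k\ne0$ and $\xi_{k+1}=\xi_k+(\ell_k/a_k)T\xi_k$. For $0<k<N$, $\ell_ka_{k-1}>0$. Moreover $\xi_N=0$, and the derivative of $\xi_N$ with respect to $(\ell_{N-2},\ell_{N-1})$ is invertible.*

*(b) $\sum\ell_k^2<\pm\epsilon\sum\ell_ka_k<-\epsilon^2\sum\ell_k\pi_k$.*

*(c) $\xi_k^\top T\xi_k<0$ for $k\le N-2$, and $\sum\ell_k^2\,\xi_k^\top T\xi_k<0$.*

*(d) The $\pi_j$ are distinct, and none equals $\pi_k+\rho^{-i}\ell_k$ with $k<N$ and $i\ge1$.*

*Proof.* The pair $(\pi,a)$ is a linear coordinate system on the plane. Put $D=-\det T>0$ and $\tau_k=\ell_k/a_k$. By the Cayley–Hamilton theorem, the recursion in (a) is equivalent to
$$\pi_{k+1}=\pi_k+\ell_k,\qquad -\ell_k(a_k\operatorname{tr}T+D\pi_k)=n_k:=a_k(a_k-a_{k+1}).\tag{14}$$

*The last two steps.* Let $(\pi_{N-2},a_{N-2})=(-K,2)$ with $K$ large. Take $\tau_{N-2}=-1/\lambda_-$ and $\tau_{N-1}=-1/\lambda_+$. Then $\xi_N=0$ and $a_{N-1}<0$, and both $\ell_{N-2}$ and $\ell_{N-1}$ are positive. For large $K$, $\xi_{N-2}$ is not an eigenvector. In an eigenbasis, the derivative of $\xi_N$ with respect to $(\tau_{N-2},\tau_{N-1})$ is therefore diagonal and invertible. The change of variables to $(\ell_{N-2},\ell_{N-1})$ is triangular and invertible.

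*The earlier steps.* For $k\le N-2$, let $a_k$ be periodic, with the following values.

| sign | period of $a_k$ | period of $n_k$ | $\sum n_k$ | $\sum n_ka_k$ |
|---|---|---|---|---|
| $+$ | $2,-1,1$ | $6,2,-1$ | $7$ | $9$ |
| $-$ | $2,-3,1$ | $10,12,-1$ | $21$ | $-17$ |

Solve (14) backwards. While $\pi_{k+1}\le-K/2$, the quadratic equation for $\ell_k$ has a root satisfying
$$\ell_k=\frac{n_k}{D|\pi_{k+1}|}+O(\pi_{k+1}^{-2}),\qquad \pi_k^2-\pi_{k+1}^2=\frac{2n_k}{D}+O(|\pi_{k+1}|^{-1}).$$
Over each period, going backwards, $\pi_k^2$ grows by an amount between two positive constants. So $\pi_k\le-K/2$ throughout, and $\pi_k^2\asymp K^2+N-k$. Since $n_k$ has the sign of $a_{k-1}$, and $a_{N-3}=1$, (a) holds.

Now fix $K$ and let $N\to\infty$. Then
$$\sum\ell_k^2=O(\log N),\qquad \pm\sum\ell_ka_k\asymp\sqrt N,\qquad -2\sum\ell_k\pi_k=\pi_0^2+\sum\ell_k^2\asymp N.$$
This gives (b).

The form $\xi^\top T\xi$ is negative on the line $a=0$, because that line is $T$-orthogonal to $\bar g$. For large $K$, therefore, $\xi_k^\top T\xi_k\le-\pi_k^2/C$ when $k\le N-2$. Each term with $k<N-2$ in the sum in (c) is thus at most a fixed negative constant. The last two terms do not depend on $N$, so (c) follows.

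*General position.* Keep $\tau_{N-2}$ and $\tau_{N-1}$ fixed. Then (a)–(c) survive small changes of $\xi_{N-2},\tau_{N-3},\dots,\tau_0$. Each equality forbidden in (d) is a nontrivial linear relation among $\pi_0,\dots,\pi_{N-1}$. The pair $(\pi_{N-2},\pi_{N-1})$ is a linear coordinate system for $\xi_{N-2}$. For $k<N-2$, the quantity $\pi_k=\bar g^\top(I+\tau_kT)^{-1}\xi_{k+1}$ is a nonconstant rational function of $\tau_k$, since $a_{k+1}\neq0$. Choosing the parameters successively, we can avoid all of these countably many relations. □

We write $p(x)$, $z(x)$ and $m(x)$ for the coordinates of a vector $x$.

**Lemma 11.** *Let $z^*=(\zeta,q_1t,t)$, with $0<\zeta\le\zeta^*$, $q_1=\zeta+\chi'(\zeta)$, $t\ne0$ and $(z^*,0,0,0)\in U'$. Fix $\epsilon\in(0,\frac12)$ and a sign $\pm$. Then there are:*

- *constants $C$ and $\epsilon_1>0$;*
- *numbers $\pi_0,\dots,\pi_N$ with $\pi_N=0$, such that the intervals $I_k=[\pi_k-3\epsilon_1,\pi_k+3\epsilon_1]$ are disjoint;*
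- *numbers $H_k\ge0$ with $H_0=H_N=0$;*
- *a neighborhood $\mathcal V$ of $(z^*,\pi_0)$.*

*These have the following property. For small $\sigma>0$, from any $x_0\in U'$ with $(z,p/\sigma)\in\mathcal V$ there are steps $s_0,\dots,s_{N-1}$, and a further direction $s_N$, satisfying (a)–(d).*

*(a) The steps are driven for $F_0$, $s_0\perp\nabla F_0(x_0)$, and $s_N$ is parallel to the leaf through $x_N$. The $r$ and $m$ coordinates of $s_0,\dots,s_N$ vanish.*

*(b) $|p(x_k)/\sigma-\pi_k|<\epsilon_1$ for $k\le N$. For $k<N$, $\sigma/C\le|p(s_k)|\le C\sigma$ and $\|z(s_k)\|\le C\sigma^2$, and no trial point of $s_k$ has $p/\sigma\in\bigcup I_j$.*

*(c) $F_0(x_{k+1})-F_0(x_k)+\frac12\|s_k\|^2<\sigma^4(H_k-H_{k+1})$ for $k<N$.*

*(d) The total changes $\Delta q_1,\Delta q_2$ of $q$ satisfy*
$$\sigma^2/C\le\pm\Delta q_1\le C\sigma^2,\qquad 0<-\Delta q_2/t\le C\sigma^2,\qquad F_0(x_0)-F_0(x_N)\le\epsilon|\Delta q_1|.$$

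We call such a sequence of steps a *zigzag*.

*Proof.* Let $T=\nabla^2G(z^*)$. It annihilates $\nu=(0,q_1,1)$. By (12), its upper left block is
$$\frac1{\Phi''+t^2}\begin{pmatrix}1&t\\ t&-\Phi''\end{pmatrix}.$$
So Lemma 10 applies on the plane $\nu^\perp$ with $\bar g=\chi'(\zeta)e_1$. By (13), $\nabla_zF_0(z^*)=\bar g-t\nu$.

We seek steps of the form $s_k=\sigma\ell_kv_k$, where $v_k=e_p+\sigma\xi_k$ and $\xi_k$ lies in the $z$-space. Rescale the $\xi_0$ of Lemma 10 so that $\nabla_zF_0(x_0)^\top\xi_0=p(x_0)/\sigma$. This makes $s_0\perp g_0$.

Let $T_k$ be the mean of $\nabla^2G$ along $s_k$, and put $\hat a_k=g_{k+1}^\top T_k\xi_k$. Then $y_k=\sigma^2\ell_kT_k\xi_k-s_k$. Using $g_k^\top s_k=0$, we find
$$(g_{k+1}^\top y_k)s_k-(g_{k+1}^\top s_k)y_k=\sigma^3\ell_k^2\hat a_k\,(e_p+\sigma\xi_{k+1}),$$
where
$$\xi_{k+1}=\xi_k+\frac{\ell_k}{\hat a_k}\big(1+\sigma^2\|\xi_k\|^2-\sigma^2\xi_k^\top T_k\xi_k\big)T_k\xi_k.$$
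The vector on the left is orthogonal to $g_{k+1}$, so the calculation can be repeated. The step is driven if $\ell_{k+1}\hat a_k>0$.

This recursion is smooth in $\sigma$, $(z,p/\sigma)(x_0)$ and the $\ell_k$. At $\sigma=0$ and $(z^*,\pi_0)$, it reduces to that of Lemma 10. The vector $v_N$ is parallel to its leaf exactly when $Dq(z(x_N))\xi_N=0$. Since $Dq(z^*)$ is invertible on $\nu^\perp$, the implicit function theorem solves these two equations for $\ell_{N-2}$ and $\ell_{N-1}$. The sign conditions persist, which proves (a). Part (b) follows from Lemma 10(d), since only finitely many trial points come near the $I_j$.

The left side of (c), divided by $\sigma^4$, is close to $E_k=\frac12\ell_k^2\xi_k^\top T\xi_k$. Set $H_{k+1}=H_k+\eta|E_k|$ for $k\le N-2$, with $\eta<1$ close to $1$. By Lemma 10(c), $H_k-H_{k+1}>E_k$ for all $k<N$. This proves (c).

Finally, let $Z=\sum\ell_k\xi_k$ and $W=TZ$ in the limiting model. Then $\Delta q/\sigma^2$ is close to $(W_1,W_2)$, and
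$$\chi'(\zeta)W_1=\sum\ell_ka_k,\qquad \chi'(\zeta)Z_1=\sum\ell_k\pi_k,\qquad Z_1=\Phi''W_1+tW_2.$$
The last identity comes from (12). Lemma 10(b) gives $\pm W_1>0$ and $|W_1|<-\epsilon Z_1$, and hence $tW_2<0$. The decrease of $F_0$, divided by $\sigma^2$, is close to $\frac12\sum\ell_k^2<\frac12\epsilon|W_1|$. This proves (d). □

### 4.4. One Excursion

**Lemma 12.** *Let $x_1=\zeta^0e_1+re_r$, with $0<\zeta^0<\zeta^*$, $r>0$ and $\bar v:=F_0(x_1)>0$. Define $\bar\zeta$ by $\chi(\bar\zeta)=\bar v$. For every $\epsilon>0$, the set $\{|F_1-\bar v|<\epsilon\}$ contains points $x_2,\dots,x_M$ and the support of a smooth function $\varphi$ such that:*

*(a) $\|\varphi\|_\omega<\epsilon$, and $F=F_1+\varphi$ equals $F_0$ near $x_1$;*

*(b) $x_1,\dots,x_M$ satisfy (C1)–(C4) for $F$, apart from the conditions involving $x_0$;*

*(c) $\|g_k\|>\epsilon_*$ for some $k$, and $\|x_M-\bar\zeta e_1\|+\|g_M-\chi'(\bar\zeta)e_1\|<\epsilon$.*

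*Proof.* We may assume that $\epsilon<\min\{\bar v,\frac12\}$. Choose $\zeta'\in(\bar\zeta,\zeta^0)$ close to $\bar\zeta$, a small $\epsilon_0\in(0,\epsilon/4)$, and $t_0>0$ with $2t_0^2<\chi(\zeta')-\bar v$.

Apply Lemma 11, with $\epsilon_0$ and each sign, at the points $z^*$ with $\zeta\in[\zeta',\zeta^*]$ and $t=\pm t_0$. By compactness, finitely many *types* of zigzag cover a neighborhood of these points for each sign. The scale $\sigma$ is chosen last, and all constants below are independent of it.

*The route.* We alternate zigzags with free steps inside leaves. The zigzags first raise $\Phi'(q_1)$ from $\zeta^0$ until it passes $\zeta^*$, and then lower it until it passes $\zeta'$. We use $t=t_0$ when $q_2\ge0$, and $t=-t_0$ otherwise. By Lemma 11(d), $q_2=O(\sigma^2)$ throughout, and there are $O(\sigma^{-2})$ zigzags. Together they lower $F_0$ by less than $\epsilon_0$.

Choose distinct points $m_0=0,m_1,m_2,\dots$ of the lattice $\sigma^{3/4}\mathbb Z^3$, with consecutive points adjacent and all $\|m_j\|=O(\sigma^{1/12})$. The $j$th zigzag will be performed with $\|m-m_j\|<\sigma$.

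After each zigzag, take a very short step in the prescribed direction $s_N$. After the last zigzag, this step ends the route. In all other cases, and also starting from $x_1$ with $j=0$, continue along the following curve on the current sphere of the leaf:

1. Move $m$ to the midpoint of $[m_j,m_{j+1}]$, keeping $p$ and $z_3$ fixed.
2. Move $p$ and $z_3$ linearly to the values $\sigma\pi_0$ and $\pm t_0$ required by the next zigzag.
3. Move $m$ to $m_{j+1}$, keeping $p$ and $z_3$ fixed.

Throughout, adjust $r>0$ so as to stay on the sphere. This is possible for small $\sigma$, by (13) and the choice of $t_0$.

Free steps can follow such a curve as closely as we wish, with arbitrarily small loss in $F_0$. Indeed, $l$ equal tangent steps along a great-circle arc of angle $\beta$ multiply the radius by $\cos(\beta/l)^{-l}\to1$. We keep the total loss from free steps below $\epsilon_0$. Now (c) follows from (13), provided that $\zeta'-\bar\zeta$, $\epsilon_0$ and $\sigma$ are small.

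We also arrange that no trial point of a free step is a vertex. Each step along one of the curves can be chosen from an open subset of a five-dimensional space, on which the projection to $m$ is nonzero. Avoiding countably many proper affine subspaces, we ensure that:

- the new vertex differs in $m$ from all trial points so far, including those of the new step;
- the new trial points differ in $m$ from all earlier vertices.

Zigzags and the short steps following them do not change $m$. It remains only to choose the length of each short step so that its trial points miss the earlier vertices. This excludes countably many lengths.

*The function.* Choose $R$ so that all vertices have $|p|<R\sigma$. Let $\Xi_0$ be smooth and supported in $[-2R,2R]$, with $0\le\Xi_0(t)\le t^4$ and $\Xi_0(t)=t^4$ on $[-R,R]$. Let $R'\ge2R$ and then $H$ be large constants, specified below.

For each type of zigzag, choose a smooth, compactly supported $\psi\ge0$ such that $\psi=H_k$ on $[\pi_k-2\epsilon_1,\pi_k+2\epsilon_1]$ and $\psi=H$ on $[-R',R']\setminus\bigcup I_k$. Let $\psi_j$ be the function for the $j$th zigzag.

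Let $\Xi_1$ be a cutoff on $R^3$, equal to $1$ on the unit ball and supported in the ball of radius $2$. Let $\vartheta$ be a cutoff supported in $(\bar v-\epsilon,\bar v+\epsilon)$ and equal to $1$ on $[\bar v-\epsilon/2,\bar v+\epsilon/2]$. Define
$$\varphi=\sigma^4\vartheta(F_1)\Big[-\Xi_0(p/\sigma)+\sum_{j\ge1}\psi_j(p/\sigma)\,\Xi_1\big((m-m_j)/\sigma\big)\Big].$$
The terms of the sum have disjoint supports. Hence $\|\varphi\|_{C^4}=O(1)$ and $\|\varphi\|_{C^3}=O(\sigma)$, and (10) gives $\|\varphi\|_\omega<\epsilon$ for small $\sigma$.

On $U$ we have $F\ge F_0$, and outside $U$ we have $F\ge1$. Near the $k$th vertex of a zigzag, $F=F_0+\sigma^4H_k$. Near every other vertex, $F=F_0$, by the choice of the route and because $H_0=H_N=0$. This gives (a) and (C1)–(C3), and also (C4) for free steps.

It remains to consider a trial point $x=x_k+\lambda s_k\in U$ of a zigzag step. Since $g_k^\top s_k=0$ and $\nabla^2G$ is bounded, Lemma 11(b) gives
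$$F_0(x)-F_0(x_k)+\tfrac12\|x-x_k\|^2\ge-C\lambda^2\sigma^4\ge-C\sigma^4\big(1+(p(x)/\sigma)^2\big).$$
Here $C$ does not depend on $R'$ or $H$, and $F(x_k)-F_0(x_k)\le C\sigma^4$.

If $|p(x)|>R'\sigma$, then $F(x)-F_0(x)\ge p(x)^4$. So (C4) is strict when $R'$ is large. If $|p(x)|\le R'\sigma$, then $x$ is within $O(\sigma)$ of $x_k$ and has the same $m$. Lemma 11(b) then gives $F(x)-F_0(x)\ge\sigma^4H$. So (C4) is strict when $H$ is large. □

### 4.5. Joining the Excursions

Consider a finite run $x_0,\dots,x_k$ of Algorithm 2 for a smooth $f$. We call it *ready* if, after a rigid motion of $R^8$ and the subtraction of a constant from $f$, there is $v\in(0,1)$ such that:

- $\min\{f,v\}=\min\{F_1,v\}$;
- $x_k=\zeta e_1$ with $0<\zeta<\zeta^*$, and $d_k=-g_k$;
- $f(x_k)<v<f(x_i)$ for all $i<k$.

The *margin* of a rejected trial is the amount by which it violates (3).

**Lemma 13.** *Let a ready run for $f$ be given. Let $\epsilon>0$, and let $\epsilon'>0$ be smaller than all margins in the run. Then there is a smooth $f'$, with $f'-f$ supported in $\{f<f(x_k)\}$, such that $\|f'-f\|_\omega<\epsilon$ and $f'\ge f-\epsilon'$. Moreover, the run extends to a ready run for $f'$ that contains a new iterate with $\|g\|>\epsilon_*$.*

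*Proof.* Any such $f'$ preserves the given run. We may work with $F_1$ in place of $f$. The two functions differ only where both are at least $v$, and new trial points there are rejected in either case.

*Step 1: descent to a plateau.* Take $j$ large in (11), and write $\zeta,h,\gamma$ for $\zeta_j,h_j,\gamma_j$. Let $A=\zeta e_1$, and let $B$ be the ball of radius $h/10$ about $A$. For large $j$,
$$\chi(\zeta)-h^2/50<F_1<f(x_k)\quad\text{on }B.\tag{15}$$

Fix a smooth $\Theta\ge0$, supported in the ball of radius $1/10$ about $0$, that depends only on $z_1$ near the $z_1$-axis. We require $\partial_1\Theta=-1$ near $0$, and $-1\le\partial_1\Theta\le0$ on the positive half-axis. For $0<\kappa<\gamma$, add to $F_1$ the function
$$(\gamma-\kappa)\,h\,\Theta\big((x-A)/h\big).\tag{16}$$
It is nonnegative and its $C^4$ norm is $O(h)$. So its $\omega$-norm is below $\epsilon/2$ for large $j$. We now fix $j$.

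On the axis, the new function has second derivative at most $1$ in absolute value. Its slope is positive for $z_1\ge\zeta$, and equals $\kappa$ near $A$. Hence the stepsize $\frac14$ is accepted, the iterates stay on the axis, and $d=-g$ at each of them. For $z_1\ge\zeta$ the slope is at most $\gamma+(z_1-\zeta)/2$, so they cannot jump over the region of slope $\kappa$. After finitely many steps they reach a point $z^\kappa e_1$ with $\zeta-\kappa/4\le z^\kappa<\zeta$.

*Step 2: leaving the axis.* Add the further term
$$-\kappa^5\,r\,\vartheta_0\big((z^\kappa-z_1)/\kappa\big)\,\Theta_1(x).\tag{17}$$
Here $\vartheta_0$ is a cutoff equal to $0$ on $(-\infty,0]$ and to $1$ on $[\frac18,\infty)$. The cutoff $\Theta_1$ is fixed, supported in $B$, and equal to $1$ near $A$. The $C^4$ norm of (17) is $O(\kappa)$.

Continue with stepsize $\frac14$. The iterates stay in the plane of $e_1$ and $e_r$. From the next iterate on, the function there is $\text{const}+\kappa z_1-\frac12r^2-\kappa^5r$. Write
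$$g=\kappa e_1-be_r,\qquad b=r+\kappa^5,\qquad d=-D_1e_1+D_2e_r.$$
At the next iterate, (2) gives $D_1=\kappa+\kappa^9$ and $D_2=0$. One step later the gradient is unchanged, so $D_1=\kappa$ and $D_2=b=\kappa^5$. After that, (2) reads
$$b^+=b+\frac{D_2}4,\qquad D_1^+=\kappa+\frac{b^+D_1D_2}{4(\kappa^2+b^2)},\qquad D_2^+=b^+-\frac{\kappa D_1D_2}{4(\kappa^2+b^2)}.$$
By induction,
$$\kappa\le D_1\le2\kappa,\qquad b/2\le D_2\le b,\qquad \tfrac98\le b^+/b\le\tfrac54.$$
The test (3) reduces to $D_1^2\le8\|g\|^2$, so all these steps are accepted.

Stop at the first iterate with $b\ge\kappa h/\gamma$, and call it $\tilde x_0$, with direction $\tilde d_0$. This takes $O(\log(1/\kappa))$ steps of length $O(\kappa)$. Hence $\tilde x_0\to A$ and $\tilde d_0\to0$ as $\kappa\to0$. Along a sequence of values of $\kappa$, the ratio $\gamma D_2/D_1$ at $\tilde x_0$ converges to some $h_0\in[h/4,5h/4]$. The direction of $\tilde d_0$ then converges to that of $s_0=-\gamma e_1+h_0e_r$.

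*Step 3: the excursion.* We index the chain from zero, with first vertices $A$ and $x_1=A+s_0$. By (13),
$$\nabla F_0(x_1)=-s_0,\qquad \bar v:=F_0(x_1)=\chi(\zeta)-\gamma^2-\tfrac12h_0^2\le\chi(\zeta)-h^2/32.$$
By (11), $\bar v>0$. Let $\chi(\bar\zeta)=\bar v$ and $\bar\zeta_+=\bar\zeta-\chi'(\bar\zeta)/4>0$. Fix levels
$$\chi(\bar\zeta_+)<v'<v_1<v_2<\bar v.$$

Apply Lemma 12 with a small tolerance, so that its perturbation $\varphi$ and its vertices lie in $\{v_2<F_1<\chi(\zeta)-h^2/50\}$. By (15), this does not affect Steps 1 and 2. Let $F$ be the sum of $F_1$, $\varphi$, and (16) with $\kappa=0$. Then $\nabla F(A)=0$, and $s_0$ is free and satisfies (C3). Since (16) is nonnegative and vanishes near $x_1,\dots,x_M$, the points $A,x_1,\dots,x_M$ form a chain for $F$.

Apply Lemma 9, with $F_\kappa$ the sum of $F_1$, $\varphi$, (16) and (17). The run passes through a point with $\|g\|>\epsilon_*$. It then reaches $\tilde x_M$, where $\tilde d_M=-\tilde g_M$. By choosing the tolerances small, we can make $(\tilde x_M,\tilde g_M)$ as close as we wish to $(\bar\zeta e_1,\chi'(\bar\zeta)e_1)$.

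*Step 4: return to the axis.* Let $J$ be a rigid motion, close to the identity, that maps the line $\tilde x_M+R\,\tilde g_M$ onto the $z_1$-axis. Let $c$ be the maximum of $|F_1\circ J-F_1|$ on the compact set $\{F_1\le v_2\}$. Add the function
$$\vartheta_1(F_1)\,(F_1\circ J-F_1+c),\tag{18}$$
where $\vartheta_1$ is a cutoff equal to $1$ on $(-\infty,v_1]$ and to $0$ on $[v_2,\infty)$. This function is nonnegative and vanishes near all iterates so far, so it preserves the run. Its $C^4$ norm tends to zero with the tolerances.

Let $f'$ be $f$ plus all the terms added above. For small tolerances,
$$\min\{f'-c,v'\}=\min\{F_1\circ J,v'\},$$
and $f'-c>v'$ at all iterates so far.

Take one more step with stepsize $\frac14$. It ends near $\bar\zeta_+e_1$. It is accepted, because the step from $\bar\zeta e_1$ to $\bar\zeta_+e_1$ satisfies (3) strictly for $F_1$. The motion $J$ maps the new point onto the axis, so the new gradient is parallel to $\tilde g_M$. Thus $d=-g$ again, and the run is ready.

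Apart from the nonnegative term (16), every added term can be made arbitrarily small in $\|\cdot\|_\omega$. The required bounds on $f'-f$ follow. □

**Theorem 14.** *Let $n\ge8$, $\mu>0$ and $\rho\in(0,1)$. Let $\omega$ be positive and nondecreasing, with $\omega(t)/t\to\infty$ as $t\downarrow0$. Then there is a coercive $f\in C^3(R^n)$, with Lipschitz gradient and*
$$\|\nabla^3f(x)-\nabla^3f(x')\|\le C\,\omega(\|x-x'\|),$$
*and there are a starting point and initial stepsizes $\delta_k\ge1/(8\mu)$, such that Algorithm 2 gives*
$$0=\liminf_{k\to\infty}\|g_k\|<\limsup_{k\to\infty}\|g_k\|.$$
*In particular, $\{x_k\}$ has a nonstationary cluster point.*

*Proof.* First let $n=8$ and $\mu=\frac12$. The run consisting of the single point $\frac12\zeta^*e_1$ is ready for $F_1$. Apply Lemma 13 repeatedly, with $\epsilon=2^{-j}$ at the $j$th application. Choose the numbers $\epsilon'$ so that, for every rejected trial, the sum of all later $\epsilon'$ is less than its margin.

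The functions converge in $\|\cdot\|_\omega$ to a function $f$ that equals $1+\|x\|^2$ outside $U$. Later changes do not alter the value or gradient at an earlier iterate, and every rejected trial remains rejected. So the infinite run is a run of Algorithm 2 for $f$. It has $\|g_k\|>\epsilon_*$ infinitely often, while $\liminf\|g_k\|=0$ by Lemma 3.

For general $\mu$, multiply $f$ by $2\mu$ and divide all stepsizes by $2\mu$. The iterates do not change. For $n>8$, add the squared norm of the remaining coordinates and start them at zero. □

Taking $\omega(t)=t\log(e+1/t)$ gives a single example whose third derivative is Hölder continuous with every exponent below $1$.

## 5. Conclusion

With its original line search, the SDPRP method is strongly convergent for every objective with a bounded level set and a Lipschitz third derivative. For such objectives, neither an estimate of the Lipschitz constant nor a modified decrease test is needed.

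When all initial stepsizes bounded away from zero are allowed and $n\ge8$, no weaker modulus of continuity for the third derivative suffices. The example needs variable initial stepsizes, with a very large one at the start of each excursion. We have not determined the least smoothness that suffices when $\delta_k\equiv1$, or when $n<8$.
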